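# Dual Ascent within the Hirsch Bound: Circuit Walks on Dual Network Polyhedra and Simplex Paths from a Shortest Path Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many dual updating operations are needed to move through the polyhedron of feasible prices of a connected network with $n$ nodes, $m$ arcs and real lengths. A circuit step raises the prices on one side of a minimal cut as far as feasibility allows. We prove that, for every linear objective with a finite optimum, any optimal vertex can be reached from any vertex by at most $f-d\le m-n+1$ circuit steps, none of which decreases the objective. Here $f$ is the number of facets and $d$ is the dimension. This proves the circuit diameter conjecture of Borgwardt, Finhold and Hemmecke, in monotone form, for all dual network polyhedra, including unbounded and degenerate ones. When the starting vertex is given by a spanning shortest path tree, the same bound is attained along improving edges. Hence, after any feasible change of the demands, such a tree can be reoptimized by at most $m-n+1$ dual simplex pivots. The walks are built from a known optimal solution, so they do not give a pivot rule.

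**Keywords and phrases:** Shortest paths, dual ascent, reoptimization, circuit diameter, Hirsch bound

## Introduction

Dual algorithms for the Shortest Path Tree problem (SPT) keep a feasible price vector and improve it by updating operations. The classical operation raises all the prices on one side of a cut until some arc becomes tight. Dijkstra's algorithm (1959) and the dual simplex method for changing the root (Florian, Nguyen & Pallottino, 1981) both consist of such operations. Pallottino and Scutellà (1996) introduced stronger ones, in order to reduce the number of operations and to reuse prices in reoptimization. Their work suggests a basic question. If we start from the prices of one problem, how few classical operations can lead to the solution of another problem on the same network?

The natural benchmark is the *Hirsch bound* $f-d$, where $f$ is the number of facets of the feasible region and $d$ is its dimension. For walks along edges this bound fails in general (Klee & Walkup, 1967; Santos, 2012). Borgwardt, Finhold and Hemmecke (2015) conjectured that it always holds for *circuit walks*. On dual network polyhedra, these are the sequences of classical operations along minimal cuts. The monotone version of the question also requires the walk to respect an objective (see Black, Borgwardt & Brugger, 2023). Polynomial bounds on circuit walks are known in terms of circuit imbalances (Dadush, Koh, Natura & Végh, 2024), and now for all polyhedra (Natura, 2026), but they do not give the Hirsch bound.

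For networks, the Hirsch bound holds along edges for primal flow polytopes (Borgwardt, De Loera & Finhold, 2018) and for the duals of complete bipartite networks (Balinski, 1984). The duals of arbitrary bipartite networks have circuit diameter at most $n-2$ (Borgwardt, Finhold & Hemmecke, 2015). For general dual network polyhedra, the best published bounds that we know are $\min\{(n-1)m,\ n^3/6\}$ edge steps and $n(n-1)/2$ circuit steps, without monotonicity (Borgwardt, Finhold & Hemmecke, 2016). On sparse networks both are quadratic in $n$, while the Hirsch bound is linear.

We prove two results.

1. Every dual network polyhedron satisfies the Hirsch bound for monotone circuit walks, from every starting vertex (Theorem 4.1).
2. From a spanning shortest path tree, the Hirsch bound holds for improving walks along edges (Theorem 5.1). It also holds for dual simplex pivots, degenerate pivots included.

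Both proofs start at the optimum and work backwards. Two limits should be stated at once. The constructions use an optimal solution, so they show that short ascents exist without providing a faster way to find the optimum. Moreover, we do not prove the Hirsch bound for edge walks between two arbitrary vertices.

Section 2 reviews the classical walks and their properties. Section 3 presents the two procedures from which our walks are made, and Section 4 combines them. Section 5 treats edges and the dual simplex method.

## 2. Classical walks on the dual polyhedron

Let $G=(N,A)$ be a directed graph without loops, with $n\ge2$ nodes, $m$ arcs, real lengths $l(i,j)$ and a distinguished node $r$. The words *connected* and *adjacent* ignore the directions of the arcs, and we assume that $G$ is connected. Let $b$ be a vector of demands. We write $b(S)=\sum_{i\in S}b(i)$ and assume that $b(N)=0$. The uncapacitated minimum cost flow problem is

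$$(MCF)\qquad \min\Big\{\sum_{(i,j)\in A} l(i,j)x(i,j):\ \sum_{(j,i)\in A}x(j,i)-\sum_{(i,j)\in A}x(i,j)=b(i)\ \ \forall i,\quad x\ge0\Big\}.$$

The *slack* of $(i,j)$ at a price vector $\pi$ is $s_\pi(i,j)=l(i,j)+\pi(i)-\pi(j)$. The arc is *tight* if its slack is zero. The dual problem is

$$(D)\qquad \max\{b\cdot\pi:\pi\in P\},\qquad P=\{\pi:\ \pi(r)=0,\ \ s_\pi(i,j)\ge0\ \ \forall (i,j)\in A\}.$$

We call $P$ a *dual network polyhedron* and assume that it is not empty. SPT is the case $b(i)=1$ for all $i\ne r$.

Two standard facts will be used. A point of $P$ is a vertex if and only if its tight arcs connect $N$. Two vertices are joined by an edge if and only if the arcs tight at both divide $N$ into exactly two components.

Let $\emptyset\ne R\ne N$. An *update along $R$* adds some $\delta>0$ to the prices in $R$ and then, if necessary, subtracts a constant from all the prices to restore $\pi(r)=0$. The slacks of the arcs entering $R$ fall by $\delta$, those of the arcs leaving $R$ rise by $\delta$, and the objective changes by $\delta\,b(R)$. The update is a *circuit step* if:

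- it starts and ends in $P$;
- some arc entering $R$ is tight at its end, so that it cannot be prolonged;
- both $R$ and $N\setminus R$ induce connected subgraphs.

The last condition says that the direction of the update is a circuit of the constraint system (Borgwardt, Finhold & Hemmecke, 2016, Section 2). A *circuit walk* $\pi^0,\pi^1,\dots,\pi^k$ is a sequence of circuit steps. The *circuit diameter* is the least $k$ such that every vertex can be reached from every other one in at most $k$ circuit steps.

Every walk along edges is a circuit walk. A general circuit walk may pass through points that are not vertices, and its reverse need not be a circuit walk.

A walk is *non-revisiting* if, for each arc, the indices $t$ at which the arc is tight form an interval, possibly empty. The link between this property and the Hirsch bound is classical (Klee & Walkup, 1967; for circuit walks, see Borgwardt, Stephen & Yusun, 2018).

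**Property 2.1-** *A non-revisiting circuit walk has at most $m$ steps. If it starts at a vertex, it has at most $f-d$ steps, and $f-d\le m-n+1$.*

**Proof:**

The step from $\pi^{t-1}$ to $\pi^t$ lies in the affine hull of $P$ and cannot be prolonged. Hence some facet contains $\pi^t$ but not $\pi^{t-1}$. This facet is the set of points of $P$ at which a certain arc is tight, so it contains no earlier point of the walk. Different steps therefore give different facets, none of which contains $\pi^0$. There are $f\le m$ facets, and a vertex lies on at least $d$ of them.

Finally, at least $n-1-d$ arcs are tight on the whole of $P$ and define no facet. Thus $f\le m-(n-1-d)$. ♦

The next property is all that we need to know about the objective.

**Property 2.2-** *Let $\pi^\ast$ be optimal for $(D)$, let $\emptyset\ne R\ne N$, and suppose that no arc tight at $\pi^\ast$ leaves $R$. Then $b(R)\ge0$. If $b(R)=0$, a sufficiently small update along $N\setminus R$ takes $\pi^\ast$ to another optimal solution.*

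**Proof:**

All the arcs entering $N\setminus R$ have positive slack at $\pi^\ast$. A small update along $N\setminus R$ is therefore feasible, and it changes the objective by $-\delta\,b(R)$. ♦

## 3. A new pair of dual updating procedures

Fix a starting point $\pi^0\in P$ and an optimal vertex $\pi^\ast$ of $(D)$. The difference $\pi^\ast-\pi^0$ can be decomposed conformally into circuits (Rockafellar, 1969). This does not give a circuit walk, because a circuit step may not stop before an arc becomes tight.

In reverse time the requirement is different. A step must *begin* by releasing a tight arc, but it may *stop* anywhere. Our first procedure, *Backward*, uses this freedom to move from $\pi^\ast$ to an intermediate point $\mu$. The second, *Forward*, leads from $\pi^0$ to $\mu$.

Define the *height* of node $i$ at $\pi$ as $z_\pi(i)=\pi(i)-\pi^0(i)$. Then

$$s_\pi(i,j)-s_{\pi^0}(i,j)=z_\pi(i)-z_\pi(j). \tag{1}$$

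Since $\pi^0$ is feasible, it follows that

$$(i,j)\text{ is tight at }\pi\ \Longrightarrow\ z_\pi(i)\le z_\pi(j). \tag{2}$$

We use the following terms at a given $\pi$.

- An arc is *level* if its two ends have the same height.
- An arc is *firm* if it is tight or level.
- The *settled set* $X(\pi)$ consists of the nodes that can be reached from $r$ by using tight arcs forwards and level arcs in either direction.
- A *block* is a connected component of the graph formed by the nodes of $N\setminus X(\pi)$ and the firm arcs between them.

*Backward* starts with $\pi=\pi^\ast$ and repeats the following iteration until $X(\pi)=N$. A minimum over an empty set is $+\infty$.

**Typical iteration of *Backward***

1. Choose a block $S$ for which $b(S)$ is minimum.
2. Set $\delta_1:=\min\{s_\pi(a): a\text{ enters }S\}$.
3. Set $\delta_2:=\min\{z_\pi(v)-z_\pi(u): u\in S,\ v\notin S,\ u\text{ and }v\text{ adjacent},\ z_\pi(u)<z_\pi(v)\}$.
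4. Add $\delta:=\min\{\delta_1,\delta_2\}$ to the prices in $S$.

The value $\delta_1$ preserves feasibility. The value $\delta_2$ prevents a node from passing a neighbour in height.

**Lemma 3.1-** *Suppose that $\pi\in P$, that the firm arcs connect $N$, and that $X=X(\pi)\ne N$. Let $S$ be any block, and let $\pi'$ be the result of operations 2–4. Then:*

*(a) every firm arc with exactly one end in $S$ is tight, is not level, and goes from $S$ to $X$; at least one such arc exists;*

*(b) each of $S$ and $N\setminus S$ is connected by firm arcs;*

*(c) $0<\delta<\infty$, $\pi'\in P$, the firm arcs of $\pi'$ connect $N$, and $X(\pi')\supseteq X$;*

*(d) the move from $\pi'$ to $\pi$ is a circuit step along $N\setminus S$;*

*(e) if $u$ and $v$ are adjacent and $z_\pi(u)\le z_\pi(v)$, then $z_{\pi'}(u)\le z_{\pi'}(v)$.*

**Proof:**

(a) Such an arc exists because the firm arcs connect $N$. Its other end lies in $X$, by the definition of a block. If the arc were level, or tight and directed from $X$ to $S$, its end in $S$ would be settled.

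(b) The block $S$ is connected by definition. The set $X$ is connected by the paths that define it. By (a), every block other than $S$ is attached to $X$ by a firm arc.

(c) By (a), no arc entering $S$ is tight, so $\delta>0$. Let $(i,j)$ be an arc as in (a). It is tight and not level, so (2) gives $z_\pi(i)<z_\pi(j)$. Hence $\delta_2<\infty$. Since $\delta\le\delta_1$ and $r\notin S$, we have $\pi'\in P$.

The arcs inside $S$ and those inside $N\setminus S$ keep their slacks and their height differences. An arc that determines $\delta$ joins the two sets and is firm at $\pi'$. By (b), the firm arcs of $\pi'$ connect $N$. The paths defining $X$ lie inside $X$ and are not affected.

(d) The move is an update along $N\setminus S$ between two feasible points, and both sides are connected by (b). An arc as in (a) enters $N\setminus S$ and is tight at $\pi$.

(e) Only the case $u\in S$, $v\notin S$ needs to be checked. By (a), an arc joining $u$ and $v$ is not level. So $z_\pi(u)<z_\pi(v)$, and $\delta\le\delta_2\le z_\pi(v)-z_\pi(u)$. ♦

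The tight arcs of the vertex $\pi^\ast$ connect $N$. By (c), Lemma 3.1 therefore applies at every iteration.

We say that an iteration *releases* an arc if the arc is tight before it and not after it. The released arcs are exactly those described in (a). The reason why they cannot return comes from Borgwardt, Finhold and Hemmecke (2016). They observed that an arc deleted at the border of a growing arborescence is not inserted again, and applied this separately for each arc of the target tree. Here one growing set serves for the whole procedure, and it also certifies monotonicity.

**Lemma 3.2-** *Backward terminates at a point $\mu\in P$ with $X(\mu)=N$. Moreover:*

*(a) a released arc has positive slack at $\pi^0$ and at all the later iterates, including $\mu$;*

*(b) every chosen block satisfies $b(N\setminus S)\ge0$, with strict inequality if $\pi^\ast$ is the only optimal solution;*

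*(c) every arc $(i,j)$ tight at $\pi^\ast$ satisfies $z_\mu(i)\le z_\mu(j)$.*

**Proof:**

(a) Just before its release, the arc is tight and not level. By (1), its slack at $\pi^0$ is not zero. Its head is settled and remains settled, so the price of the head never changes again. The price of the tail rises at the release and never falls. This proves (a). Each iteration releases at least one arc, so the procedure terminates.

(b) Let $X$ be the current settled set. We claim that no arc tight at $\pi^\ast$ leaves $X$. Such an arc cannot have been released, because all the released arcs have their heads in $X$. It would thus still be tight, and then its head would be settled, a contradiction.

Property 2.2 now gives $b(X)\ge0$, and $b(X)>0$ if the optimum is unique. The blocks partition $N\setminus X$, so their demands add up to $-b(X)$. The chosen block therefore has $b(S)\le0$, and $b(S)<0$ if $b(X)>0$.

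(c) The inequality holds at $\pi^\ast$ by (2), and it is preserved by Lemma 3.1(e). ♦

We now turn to the second procedure. Its operation is *classic_reprice* of Pallottino and Scutellà (1996), the dual form of Dijkstra's step, applied to one component at a time. Write $g=\mu-\pi$ for the current *gap*. *Forward* starts with $\pi=\pi^0$, so that $g=z_\mu$, and repeats the following iteration until $\pi=\mu$.

**Typical iteration of *Forward***

1. Set $Z:=\{v:g(v)=0\}$.
2. Choose a connected component $R$ of the subgraph induced by $N\setminus Z$.
3. Add $\delta:=\min\{g(v):v\in R\}$ to the prices in $R$.

**Lemma 3.3-** *Forward is a circuit walk from $\pi^0$ to $\mu$ with at most $n-1$ steps. Along it, the slack of each arc moves monotonically from its value at $\pi^0$ to its value at $\mu$. Every step has $b(R)\ge0$, with strict inequality if $\pi^\ast$ is the only optimal solution.*

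**Proof:**

Since $X(\mu)=N$, each node $v$ has a path $Q_v$ from $r$ on which every arc is either level at $\mu$, or tight at $\mu$ and traversed forwards. By (2), $z_\mu$ is non-decreasing along $Q_v$.

We maintain $g(r)=0$ and the following invariant, both of which hold initially:

$$u,v\text{ adjacent and }z_\mu(u)\le z_\mu(v)\ \Longrightarrow\ g(u)\le g(v). \tag{3}$$

By (3), $g$ is non-decreasing along each $Q_v$. Hence $g\ge0$, and $Q_v$ lies in $Z$ whenever $v\in Z$. So $Z$ is connected and $\delta>0$. Each component of $N\setminus Z$ is adjacent to $Z$, so $N\setminus R$ is connected as well as $R$.

An arc with exactly one end in $R$ joins some $u\in Z$ to some $v\in R$, in one direction or the other. We have $g(u)=0<g(v)$, so (3) implies

$$z_\mu(u)<z_\mu(v). \tag{4}$$

The update decreases $g(v)$ and leaves it non-negative, so (3) is preserved. Also, $s_\mu(i,j)-s_\pi(i,j)=g(i)-g(j)$ for every arc. Each slack that changes therefore moves towards its value at $\mu$ without passing it. In particular, the new point is feasible.

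To see that the update cannot be prolonged, take $v\in R$ with $g(v)=\delta$. Let $w$ be the first node of $Q_v$ in $R$, and let $u\in Z$ be its predecessor. Then $\delta\le g(w)\le g(v)=\delta$. By (4), the arc of $Q_v$ between $u$ and $w$ is not level at $\mu$. It is thus directed from $u$ to $w$ and tight at $\mu$. After the update both its ends have gap zero, so it is tight. The update is therefore a circuit step. It adds $v$ to $Z$, so there are at most $n-1$ steps.

Finally, (4) and Lemma 3.2(c) show that no arc leaving $R$ is tight at $\pi^\ast$. The statement about $b(R)$ follows from Property 2.2. ♦

## 4. The Hirsch bound for monotone circuit walks

**Theorem 4.1-** *Let $P$ be a dual network polyhedron, let $\pi^0\in P$, and let $\pi^\ast$ be an optimal vertex of $(D)$. There is a non-revisiting circuit walk from $\pi^0$ to $\pi^\ast$ along which the objective never decreases. If $\pi^\ast$ is the only optimal solution, the objective increases at every step.*

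*The walk has at most $m$ steps, and at most $f-d\le m-n+1$ steps if $\pi^0$ is a vertex. Given $\pi^\ast$, it can be constructed in $O(m^2)$ time.*

**Proof:**

The first part of the walk is the output of *Forward*, from $\pi^0$ to $\mu$. The second part consists of the iterates of *Backward* in reverse order, from $\mu$ to $\pi^\ast$. All the steps are circuit steps, by Lemmas 3.3 and 3.1(d). The claims about the objective follow from Lemmas 3.3 and 3.2(b).

To prove that the walk is non-revisiting, fix an arc $a$.

Suppose first that *Backward* releases $a$. By Lemma 3.2(a), $a$ has positive slack at both $\pi^0$ and $\mu$. By Lemma 3.3, it is never tight in the first part. During *Backward* it never becomes tight after ceasing to be so. Its tight indices in the second part therefore form an interval.

Suppose now that *Backward* never releases $a$. Then $a$, once tight, stays tight until *Backward* reaches $\mu$. There are two cases.

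- If $a$ is not tight at $\mu$, it is never tight in the second part. Its slack is monotone in the first part, so its tight indices form an interval.
- If $a$ is tight at $\mu$, it is tight on an initial segment of the second part and, by monotonicity, on a final segment of the first. The two segments meet at $\mu$.

Property 2.1 now gives the bounds on the number of steps. Each iteration of either procedure requires a constant number of graph searches and arc scans, and so costs $O(m)$. ♦

For $b=0$ every vertex is optimal, which gives the following.

**Corollary 4.2-** *The circuit diameter of every dual network polyhedron is at most $f-d$.*

The circuits of a system depend on which redundant inequalities it contains. The result does not rely on such inequalities, since it can be applied after the redundant arcs have been deleted.

The bound $f-d$ is attained. Join $r$ to each other node by an arc of length 1 and an opposite arc of length 0. Then $P$ is a cube and $f-d=n-1$. Each circuit step changes one coordinate, so opposite vertices are $n-1$ steps apart.

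On dense networks, our walk also meets the earlier bound $n(n-1)/2$. Assign to each step an arc $(i,j)$ that becomes tight in that step. This arc has positive slack at $\pi^0$. It is tight at some iterate of *Backward*, because an arc that becomes tight during *Forward* is tight at $\mu$. At that iterate $i$ is strictly lower than $j$, by (1), and so Lemma 3.1(e) gives $z_{\pi^\ast}(i)<z_{\pi^\ast}(j)$. Thus two assigned arcs are never opposite. Nor are they parallel, since parallel arcs that can both be tight have equal lengths and become tight together. Each pair of nodes therefore accounts for at most one step.

## 5. Dual simplex reoptimization of a shortest path tree

Two features take the walk of Section 4 off the edges of $P$: the stops at level arcs, and the procedure *Forward*. Neither is needed when the starting prices are shortest distances.

**Theorem 5.1-** *Suppose that every node can be reached from $r$ by a directed path, and let $\pi^0$ be the vector of shortest distances from $r$. For every $b$ such that $(D)$ has a finite optimum, there is a non-revisiting walk along edges of $P$ from $\pi^0$ to an optimal vertex, in which every step increases the objective. It has at most $f-d\le m-n+1$ steps.*

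**Proof:**

Every $\pi\in P$ satisfies $\pi\le\pi^0$. We can therefore choose a vertex $\pi^\ast$ that maximizes $\sum_i\pi(i)$ over the optimal solutions.

Run *Backward* from $\pi^\ast$, ignoring heights. That is, only tight arcs count as firm, $X$ is the set reached from $r$ by directed paths of tight arcs, and $\delta=\delta_1$.

Suppose that the current point is a vertex and that $X\ne N$. As in Lemma 3.1(a) and (b), every tight arc with exactly one end in the chosen block $S$ goes from $S$ to $X$, and each of $S$ and $N\setminus S$ is connected by tight arcs. Hence $\delta>0$. Some arc enters $S$, because $r\notin S$ and $S$ can be reached from $r$, so $\delta<\infty$.

After the update, an arc entering $S$ is tight. The new point is thus a vertex. The arcs tight at both vertices form the two components $S$ and $N\setminus S$, so the vertices are joined by an edge.

The set $X$ never shrinks and its prices never change, while no price falls. As before, a released arc never becomes tight again. Hence the procedure terminates, and its iterates form a non-revisiting walk. At termination every node is reached from $r$ by a directed path of tight arcs, so the last iterate is $\pi^0$.

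As in Lemma 3.2(b), no arc tight at $\pi^\ast$ leaves $X$, so $b(X)\ge0$ at each iteration. If $b(X)=0$, Property 2.2 would give an optimal solution with a larger sum of prices, since $r\in X$. Thus $b(X)>0$, and the chosen block has $b(S)<0$.

The iterates in reverse order form the required walk, and Property 2.1 bounds its length. ♦

Under degeneracy one edge may require several simplex pivots, so we count pivots separately. A *basis* is a spanning tree. It determines a price vector that makes its arcs tight, and a flow on its arcs that meets the demands but may have negative entries. The basis is *dual feasible* if its price vector lies in $P$, and *optimal* if its flow is also non-negative.

A *dual simplex pivot* removes a tree arc with negative flow. If $R$ is the resulting component that contains the tail of this arc, the pivot inserts an arc of minimum slack among those entering $R$.

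**Corollary 5.2-** *Let $T$ be a spanning shortest path tree rooted at $r$. For every $b$ for which $(MCF)$ is feasible, there is a sequence of at most $m-n+1$ dual simplex pivots, degenerate ones included, that leads from $T$ to an optimal basis.*

**Proof:**

Number the arcs outside $T$ and add $\varepsilon^k$ to the length of the $k$-th. Then $T$ remains a shortest path tree, and for small $\varepsilon>0$ two further properties hold.

- Every basis that is dual feasible for the new lengths is dual feasible for the old ones. Indeed, there are finitely many bases, and a negative slack stays negative.
- The tight arcs at any point contain no cycle, even ignoring directions. Indeed, every cycle uses an arc outside $T$, so its signed length is a non-zero polynomial in $\varepsilon$.

Apply Theorem 5.1 with the new lengths. The tight arcs at each vertex of the walk form a basis. Each step is an update along a set $R$ with $b(R)>0$. It replaces the only tree arc across the cut, which leaves $R$, by an arc entering $R$. The removed arc carries the flow $-b(R)<0$.

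Both bases are dual feasible for the old lengths, and they share their subtrees on $R$ and on $N\setminus R$. Hence the inserted arc has minimum slack among the arcs entering $R$ for the old lengths too. Each step is thus a dual simplex pivot of the original problem.

By complementary slackness for the new lengths, the last basis carries a non-negative flow, so it is optimal. ♦

A change of root is one particular change of $b$. Corollary 5.2 covers every feasible change, with any number of sources and sinks. If artificial arcs are allowed, the assumption on the starting prices can also be removed.

**Corollary 5.3-** *Let $(MCF)$ be feasible and let $\pi^0$ be any point of $P$. Add a node $\rho$ with $b(\rho)=0$, and an arc $(\rho,v)$ of length $\pi^0(v)$ for each $v\in N$. From the basis formed by the new arcs, some sequence of at most $m$ dual simplex pivots produces an optimal flow of the original problem.*

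**Proof:**

With the prices $\pi^0$ on $N$ and price 0 at $\rho$, all the slacks are non-negative and the new arcs are tight. These arcs therefore form a shortest path tree rooted at $\rho$. The enlarged graph has $m+n$ arcs and $n+1$ nodes, so Corollary 5.2 gives at most $m$ pivots. No arc enters $\rho$ and $b(\rho)=0$, so every feasible flow vanishes on the new arcs. ♦

Two questions are left open here. The first is whether the bound $f-d$ holds along the edges of $P$ from an arbitrary vertex. The second is whether a linear number of pivots can be achieved by a rule that does not first compute the optimum. The polynomial rules of Orlin, Plotkin and Tardos (1993) need no such knowledge, but their bounds are larger.
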